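# A Short Proof of the Guaranteed Performance Condition for Leader-follower Control with Linear IQC-Constrained Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the guaranteed performance theorem of Cheng and Ugrinovskii for leader-follower control. The agents have identical linear dynamics and communicate over a connected undirected graph, and at least one of them observes the leader. They are coupled through a common uncertain linear operator that satisfies an integral quadratic constraint (IQC). The theorem bounds the tracking cost whenever certain linear matrix inequalities (LMIs) are feasible. We prove it by evaluating each LMI on one signal, built from the adjoint of the coupling operator, and adding the results. No auxiliary control problem, Riccati inequality or completion of squares is needed. The proof allows nonstrict LMIs and removes the IQC offset from the bound. A two-agent example shows that the resulting bound can be approached arbitrarily closely.

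## I. Introduction

In leader-follower control, a network of agents must track a reference system using only relative measurements. For identical agents with no physical interaction, the eigenvectors of the graph matrix split the closed loop into independent modes [4], [5]. Quadratic performance can then be studied one mode at a time [6], [7].

Physical coupling between the agents destroys this independence. Cheng and Ugrinovskii [1] modelled the coupling as an uncertain linear operator satisfying a time-domain IQC [8], and gave LMIs which guarantee a bound on the tracking cost. Their proof embeds the modes in an auxiliary decentralized control problem with two families of uncertain inputs, each with its own IQC. It converts the LMIs into Riccati inequalities, completes a square for each input, and combines the IQCs using multipliers. Finally, it transfers the estimate back to the network.

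The journal version [2] treats more general coupling, under an IQC without an offset, again by way of the auxiliary problem. For directed graphs, a different LMI condition is derived in [3]. That derivation has no auxiliary problem, but it keeps the Riccati inequalities and the two families of completed squares. We know of no other route to the theorem of [1].

The contribution of this paper is a proof of that theorem by a single substitution. We keep the modal coordinates and the quadratic function of [1]. We then evaluate the LMIs, as they stand, on signals chosen so that the quadratic forms add up to the energy balance of the network plus one remainder. The remainder is nonnegative because the adjoint of a contraction is a contraction.

The general ideas behind this substitution are known. Integrating a quadratic inequality along a trajectory is the method of dissipativity theory [9], and pairing an LMI with signals underlies the duality arguments of [10], [11]. It is standard that synthesis LMIs describe the transposed system [12], and adjoint uncertainties are used for IQC synthesis in [13]. What we add is the particular test signal and the resulting identity (12).

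Section II states the problem and collects two preliminary facts. Section III contains the theorem and its proof. An example follows in Section IV, and Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Graph theory

Let $\mathcal G$ be a simple connected undirected graph on the nodes $1,\dots,N$, with neighbor sets $N_i$ and Laplacian $\mathcal L$. Set $g_i=1$ if agent $i$ observes the leader and $g_i=0$ otherwise. Assume that $G=\mathrm{diag}[g_1,\dots,g_N]\ne0$, and put $H=\mathcal L+G$. The form

$$v'Hv=\tfrac12\sum_i\sum_{j\in N_i}(v_i-v_j)^2+\sum_i g_iv_i^2$$

vanishes only if $v$ is constant and has a zero entry. Hence $H>0$.

Fix an orthogonal matrix $T$ with $T'HT=\mathrm{diag}[\lambda_1,\dots,\lambda_N]$, and define

$$m_{ij}=-(T'\mathcal LT)_{ij},\qquad p_i=m_{ii},\qquad q_i^2=\sum_{j\ne i}m_{ij}^2 .$$

Since $-T'\mathcal LT=T'GT-\mathrm{diag}[\lambda_1,\dots,\lambda_N]$, these $p_i$ and $q_i$ are the constants of [1].

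### B. Problem formulation

The leader and the agents obey

$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+B_1u_i+B_2\sum_{j\in N_i}\varphi(x_j-x_i), \tag{1}$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^p$. The operator $\varphi$ may have memory: $(\varphi y)(t)$ is determined by the restriction of $y$ to $[0,t]$. We write $L_{2e}$ for the locally square integrable functions $[0,\infty)\to\mathbb R^n$, and $|\cdot|$ for the Euclidean norm.

**Assumption 1.** The operator $\varphi:L_{2e}\to L_{2e}$ is linear, and there are times $t_l\to\infty$ and a constant $d>0$ such that

$$\int_0^{t_l}|\varphi y|^2dt\le\int_0^{t_l}|y|^2dt+d\qquad\text{for all } l \text{ and all } y\in L_{2e}. \tag{2}$$

We denote the set of these operators by $\Xi_0$.

Let $e_i=x_0-x_i$. The protocol and the cost are

$$u_i=-K\Big(\sum_{j\in N_i}(e_i-e_j)+g_ie_i\Big), \tag{3}$$

$$\mathcal J(u)=\sum_{i=1}^N\int_0^\infty\Big(\tfrac12\sum_{j\in N_i}(e_i-e_j)'Q(e_i-e_j)+g_ie_i'Qe_i+u_i'Ru_i\Big)dt, \tag{4}$$

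where $Q=Q'>0$ and $R=R'>0$. All estimates below apply to every locally absolutely continuous solution of (1), (3) on $[0,\infty)$.

**Problem 1.** Find a gain $K$ for which $\sup_{\Xi_0}\mathcal J(u)<\infty$.

Because $H>0$ and $Q>0$, such a gain makes every $e_i$ square integrable on $[0,\infty)$.

### C. Modal equations and the adjoint coupling

The first fact is the change of coordinates used in [1]. Put $E=[e_1\ \cdots\ e_N]$ and $U=[u_1\ \cdots\ u_N]$, and let $\varphi$ act on columns. By linearity, (1) and (3) give

$$U=-KEH,\qquad \dot E=AE+B_1KEH-B_2\,\varphi(E)\mathcal L .$$

Let $\varepsilon_1,\dots,\varepsilon_N$ be the columns of $ET$. Multiplying by $T$ on the right and using $\varphi(E)T=\varphi(ET)$, we obtain

$$\dot\varepsilon_i=A_i\varepsilon_i+B_2\sum_{j=1}^N m_{ij}\,\varphi\varepsilon_j,\qquad A_i=A+\lambda_iB_1K. \tag{5}$$

The total integrand in (4) is $\mathrm{tr}(E'QEH+U'RU)$. Since $T$ is orthogonal,

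$$\mathcal J(u)=\sum_{i=1}^N\int_0^\infty c_i\,dt,\qquad c_i=\lambda_i\varepsilon_i'Q\varepsilon_i+\lambda_i^2\varepsilon_i'K'RK\varepsilon_i\ge0 . \tag{6}$$

The second fact follows from a standard scaling argument. Fix $l$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2[0,t_l]$. Apply (2) to $ry$, divide by $r^2$ and let $r\to\infty$. This gives $\|\varphi y\|\le\|y\|$. Thus $\varphi$ is a linear contraction of $L_2[0,t_l]$, and so is its adjoint $\varphi^*$:

$$\langle z,\varphi y\rangle=\langle\varphi^*z,y\rangle,\qquad \|\varphi^*z\|\le\|z\| . \tag{7}$$

## III. The Main Results

The following statement contains Theorem 1 of [1].

**Theorem 1.** In the setting of Section II, suppose that $Y=Y'>0$, $F\in\mathbb R^{p\times n}$ and constants $\pi_i,\theta_i>0$ satisfy, for $i=1,\dots,N$,

$$\Gamma_i:=\begin{bmatrix}
Z_i&F'&YQ_i^{1/2}&Y&\mathbf 1'\otimes Y\\
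F&-\lambda_i^{-2}R^{-1}&0&0&0\\
Q_i^{1/2}Y&0&-I&0&0\\
Y&0&0&-\pi_i^{-1}I&0\\
\mathbf 1\otimes Y&0&0&0&-\Theta_i^{-1}
\end{bmatrix}\le0 . \tag{8}$$

Here $\mathbf 1\in\mathbb R^{N-1}$ is the vector of ones, $Q_i=\lambda_iQ$, $\Theta_i=\mathrm{diag}[\theta_j:j\ne i]\otimes I_n$, and

$$Z_i=AY+YA'+\lambda_i(B_1F+F'B_1')+\rho_iB_2B_2',\qquad \rho_i=\frac{p_i^2}{\pi_i}+\frac{q_i^2}{\theta_i}.$$

Then $K=FY^{-1}$ solves Problem 1, and

$$\sup_{\Xi_0}\mathcal J(u)\le\sum_{i=1}^Ne_i(0)'Y^{-1}e_i(0). \tag{9}$$

In [1] the inequalities (8) are strict, and the right-hand side of (9) carries the additional positive term $\sum_i(\pi_i+(N-1)\theta_i)d$.

*Proof.* Fix $\varphi\in\Xi_0$ and $l$. On $[0,t_l]$ put

$$\zeta_i=Y^{-1}\varepsilon_i,\qquad h_i=\varphi^*(B_2'\zeta_i),\qquad V=\sum_i\varepsilon_i'Y^{-1}\varepsilon_i=\sum_ie_i'Y^{-1}e_i .$$

By (5) and (7),

$$V(t_l)-V(0)=2\sum_i\langle\zeta_i,A_i\varepsilon_i\rangle+2\sum_{i,j}m_{ij}\langle h_i,\varepsilon_j\rangle . \tag{10}$$

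Evaluate $\Gamma_i$ on the signal

$$s_i=\mathrm{col}\Big(\zeta_i,\ \ \lambda_i^2RK\varepsilon_i,\ \ Q_i^{1/2}\varepsilon_i,\ \ m_{ii}h_i,\ \ (m_{ji}h_j)_{j\ne i}\Big).$$

Since $Y\zeta_i=\varepsilon_i$ and $F\zeta_i=K\varepsilon_i$, multiplying out gives

$$\begin{aligned}
\langle s_i,\Gamma_is_i\rangle={}&2\langle\zeta_i,A_i\varepsilon_i\rangle+\rho_i\|B_2'\zeta_i\|^2+\int_0^{t_l}c_i\,dt\\
&+2\sum_jm_{ji}\langle h_j,\varepsilon_i\rangle-\frac{m_{ii}^2}{\pi_i}\|h_i\|^2-\sum_{j\ne i}\frac{m_{ji}^2}{\theta_j}\|h_j\|^2 .
\end{aligned} \tag{11}$$

The first two terms come from $Z_i$. The second and third block rows and columns contribute $2c_i-c_i$, and the last two contribute the second line.

Now add (11) over $i$. The inner products add up to (10), and the total coefficient of $\|h_j\|^2$ is $-p_j^2/\pi_j-q_j^2/\theta_j=-\rho_j$. Therefore

$$\sum_i\langle s_i,\Gamma_is_i\rangle=V(t_l)-V(0)+\sum_i\int_0^{t_l}c_i\,dt+\sum_i\rho_i\big(\|B_2'\zeta_i\|^2-\|h_i\|^2\big). \tag{12}$$

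The left-hand side is nonpositive by (8), the last sum is nonnegative by (7), and $V(t_l)\ge0$. Hence $\sum_i\int_0^{t_l}c_i\,dt\le V(0)$. Letting $l\to\infty$ and using (6) proves (9). ∎

**Remark 1.** Taking a Schur complement, as in [1], amounts to choosing $\pi_i\varepsilon_i$ and $\theta_j\varepsilon_i$ as the last $N$ components of $s_i$. The coupling terms of $\dot V$ must then be estimated separately. With the components $m_{ji}h_j$, the LMIs produce those terms exactly.

The adjoint need not be causal, since it appears only in the test signal. For a gain $\Delta(t)$ it is $\Delta(t)'$, and for a delay it is an advance. It does require $\varphi$ to be linear. Accordingly, our argument does not address the auxiliary problem of [1], whose inputs need not come from a linear operator. That problem is an intermediate step in [1] and is not part of the theorem.

**Remark 2.** The same substitution proves Theorem 1 of [2]. There, (5) and (6) hold with a possibly nonsymmetric matrix $[m_{ij}]$, the IQC reads $\|\varphi y\|\le\|Cy\|$, and $CY$ replaces $Y$ in the last two block rows of (8), with the transposed change in the columns. Let $C^+$ be the pseudoinverse of $C$ and put $\Delta=\varphi C^+$. The IQC shows that $\Delta$ is a contraction and that $\varphi(y-C^+Cy)=0$, so $\varphi=\Delta C$. Take $h_i=\Delta^*(B_2'\zeta_i)$. Then (10) and (11) hold with $\langle h_i,C\varepsilon_j\rangle$ and $\langle h_j,C\varepsilon_i\rangle$ in the coupling terms, and (12) is unchanged.

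Theorem 2 of [1] replaces (8) by one LMI. For completeness we derive it from Theorem 1, using the comparison argument of [1]. Let $\underline\lambda$ and $\bar\lambda$ be the smallest and largest $\lambda_i$, and put $\bar p^2=\max_ip_i^2$ and $\bar q^2=\max_iq_i^2$.

**Theorem 2.** In the setting of Section II, let $N\ge2$, and suppose that $Y=Y'>0$ and $\pi,\theta>0$ satisfy

$$\begin{bmatrix}
\bar Z&Y(\bar\lambda Q)^{1/2}&Y&Y\\
(\bar\lambda Q)^{1/2}Y&-I&0&0\\
Y&0&-\frac1\pi I&0\\
Y&0&0&-\frac1{(N-1)\theta}I
\end{bmatrix}\le0, \tag{13}$$

where

$$\bar Z=AY+YA'-\frac{\underline\lambda^2}{\bar\lambda^2}B_1R^{-1}B_1'+\Big(\frac{\bar p^2}\pi+\frac{\bar q^2}\theta\Big)B_2B_2' .$$

Then $K=-\underline\lambda\,\bar\lambda^{-2}R^{-1}B_1'Y^{-1}$ solves Problem 1, and (9) holds.

*Proof.* Take $\kappa=\underline\lambda/\bar\lambda^2$, $F=-\kappa R^{-1}B_1'$, $\pi_i=\pi$ and $\theta_i=\theta$. The Schur complement of the negative definite lower right part of $\Gamma_i$ is

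$$AY+YA'-(2\lambda_i\kappa-\lambda_i^2\kappa^2)B_1R^{-1}B_1'+\rho_iB_2B_2'+Y\big(\lambda_iQ+(\pi+(N-1)\theta)I\big)Y .$$

We have $2\lambda_i\kappa-\lambda_i^2\kappa^2\ge2\underline\lambda\kappa-\bar\lambda^2\kappa^2=\underline\lambda^2/\bar\lambda^2$. So this matrix is bounded above, term by term, by the corresponding Schur complement in (13). Thus (8) holds and Theorem 1 applies. ∎

## IV. Example

Consider two neighboring scalar agents which both observe the leader, with $A=0$ and $B_1=B_2=Q=R=1$. Then

$$\mathcal L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad G=I,\qquad T=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

Hence $\lambda_1=1$, $\lambda_2=3$ and $m_{22}=-2$, and the other $m_{ij}$ vanish.

For any $\delta>0$, choose

$$Y=-F=\frac1{6+\delta},\qquad \pi_2=2(6+\delta),\qquad \pi_1=\theta_1=\theta_2=\delta .$$

The Schur complements of $\Gamma_1$ and $\Gamma_2$ equal $-10Y^2$ and $-\delta Y^2$. So (8) holds strictly, and $K=-1$. For $e_1(0)=-e_2(0)=1/\sqrt2$, Theorem 1 gives

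$$\sup_{\Xi_0}\mathcal J(u)\le6+\delta .$$

With the same data, the bound stated in [1] is $6+\delta+(12+5\delta)d$.

Now take the admissible coupling $\varphi y=-y$, for which the last sum in (12) vanishes. Equation (5) gives $\varepsilon_1=0$ and $\varepsilon_2(t)=\exp(-t)$, so

$$\mathcal J(u)=12\int_0^\infty\exp(-2t)\,dt=6 .$$

Since $\delta$ is arbitrary, Theorem 1 would fail if the right-hand side of (9) were multiplied by any constant smaller than one.

## V. Conclusions

For identical linear agents on a connected undirected graph, with at least one agent observing the leader and a common linear IQC-constrained coupling, the guaranteed performance theorem of [1] follows from the identity (12). That identity is obtained by inserting one signal into each LMI. The only property of the coupling it uses, besides linearity, is that its adjoint does not increase energy. The same substitution covers the more general coupling in Theorem 1 of [2].
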